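# Black-Box Dynamic Density Based Clustering: Deletions Cost a Factor of Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DBSCAN is defined in every metric space, and its clusters on static data can be computed from an index for proximity search. Maintaining them under insertions and deletions appears to need more. The fast algorithms of Gan and Tao, in particular, rely on a grid in fixed dimensionality.

We show that the index is enough. Suppose that a metric space has a dynamic $c$-approximate near neighbor index that remains correct on adaptively chosen operations. We give a deterministic algorithm whose clusters are sandwiched between those of DBSCAN at radii $\epsilon$ and $2c\epsilon$. For constant $MinPts$, an update takes polylogarithmically many index operations and polylogarithmic further time, both amortized.

The ratio $2c$ is optimal among black-box algorithms for general metrics. On $n$ points, every smaller constant ratio requires $\Omega(\sqrt n)$ index calls or distance evaluations per operation, even for randomized algorithms and $MinPts=1$. With an exact index, the bound rises to $\Omega(n)$. If there are only insertions, ratio $c$ is achievable.

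**Keywords:** DBSCAN; Dynamic Connectivity; Near Neighbor Search; Lower Bounds

## 1. INTRODUCTION

DBSCAN [11] places two objects in one cluster when a chain of short steps through dense regions leads from one to the other. The definition uses only distances, so it applies to vectors, sets and strings alike. On static data, the work divides conveniently. An index finds nearby objects, and a graph traversal, which knows nothing about the data type, assembles the clusters.

Deletions upset this division. One deleted object may have been the only link between two large regions, or among thousands of small ones. An index answers local questions, whereas the effect of a deletion is global.

**Dynamic Clustering with a Grid.** Gan and Tao [14] obtained polylogarithmic update time in Euclidean space of fixed dimensionality. Their clusters obey the *sandwich guarantee*: they lie between the exact clusters at radii $\epsilon$ and $\alpha\epsilon$, where we call $\alpha$ the *ratio*. Their algorithm combines near neighbor structures with a grid. Each cell interacts with $O(1)$ others, so an update changes $O(1)$ edges of a sparse graph on the cells. The constant is at least exponential in the dimensionality, and a general metric space has no such grid. This raises a basic question:

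> If a space admits fast dynamic near neighbor search, does it admit equally fast dynamic density-based clustering, and at what ratio?

**Our Contributions.** We answer the question for algorithms that use the index as a black box. Let the index have approximation factor $c\ge1$ and cost $\tau$ per operation, and assume that it is correct on adaptively chosen operations (Section 2). Unless stated otherwise, $MinPts$ is a constant, as in [14]. The notation $\tilde O$ hides polylogarithmic factors.

- **Ratio $2c$ in Every Metric Space.** A deterministic algorithm handles insertions and deletions in $\tilde O(\tau)$ amortized time. It groups any set $Q$ of points by cluster in $\tilde O(|Q|)$ time.
- **No Smaller Ratio Is Possible.** For every constant ratio below $2c$, a black-box algorithm for general metrics makes $\Omega(\sqrt n)$ calls per operation. With an exact index, the cost jumps from polylogarithmic at ratio 2 to linear at every smaller ratio. The proof uses no hardness conjecture.
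- **Better Ratios from Packing.** The same algorithm achieves $(\sqrt2+\delta)c$ in Euclidean space of any dimensionality, for every constant $\delta>0$. It achieves $c$ in normed spaces of fixed dimensionality, which recovers the fully dynamic upper bounds of [14] up to polylogarithmic factors.
- **Extensions.** At ratio $14c$, a randomized algorithm removes all dependence on $MinPts$, provided that the updates are fixed in advance and an index for radius $2\epsilon$ is also available. Given indexes for all radii, we also maintain a $(2+\delta)c$-approximate minimum spanning tree, with an extra factor logarithmic in the spread of the distances.

| space | ratio | amortized cost | remark | reference |
|---|---|---|---|---|
| Euclidean, fixed $d$ | $1+\rho$ | $\tilde O(1)$ | fully dynamic | [14] |
| any metric | $c$ | $\tilde O(\tau)$ | insertions only | Theorem 1 |
| worst-case metric | $<c+1$ | $\Omega(n)$ calls | fully dynamic, black box | Theorem 2 |
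| worst-case metric | $<2c$ | $\Omega(\sqrt n)$ calls | fully dynamic, black box | Theorem 2 |
| **any metric** | $2c$ | $\tilde O(\tau)$ | **fully dynamic** | **Theorem 3** |
| Euclidean, any $d$ | $(\sqrt2+\delta)c$ | $\tilde O(\tau)$ | fully dynamic | Theorem 3 |
| any norm, fixed $d$ | $c$ | $\tilde O(\tau)$ | fully dynamic | Theorem 3 |
| any metric | $14c$ | $\tilde O(\tau)$ expected | any $MinPts$, updates fixed in advance | Theorem 4 |

*Table 1: Ratio versus cost in dynamic DBSCAN*

Sections 2 and 3 fix the definitions and discuss earlier work, and Section 4 sets up the tools shared by our algorithms. Section 5 treats insertions alone. Section 6 proves the lower bounds, and Section 7 gives the matching algorithm. The extensions are in Section 8, followed by open questions in Section 9.

## 2. PRELIMINARIES

**DBSCAN.** Let $P$ be a finite set in a metric space $(X,dist)$. Let $B(p,r)$ be the set of points of $P$ within distance $r$ of $p$. We write $k$ for $MinPts$, and call two points *near* if their distance is at most $\epsilon$.

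A point $p\in P$ is a *core point* if $|B(p,\epsilon)|\ge k$. Join every two near core points by an edge. A *cluster at radius $\epsilon$* consists of a connected component (CC) of this graph, together with all the points near some member of the CC.

**Sandwich Guarantee [13, 14].** For $\alpha\ge1$, a collection $\mathscr C$ of subsets of $P$ is an *$\alpha$-clustering* if:

- every cluster at radius $\epsilon$ is contained in a member of $\mathscr C$;
- every member of $\mathscr C$ is contained in a cluster at radius $\alpha\epsilon$.

Both conditions use the same $k$.

**Emptiness Structures.** Our index is the emptiness structure of [14], stated for a general metric. A *$c$-approximate emptiness structure for radius $\epsilon$* stores a set $S$ under insertions and deletions. A query with a point $q$ returns either "none" or a point of $S$ within distance $c\epsilon$ of $q$. It may return "none" only if no point of $S$ is near $q$.

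We assume nothing else about the answers, which may change from call to call. They must, however, be legal even when our operations depend on earlier answers. Randomized indexes need care in this respect (see [3] and Section 7.5).

We keep many instances, each created empty. Throughout, $n\ge2$ is a known upper bound on $|P|$, and $\tau$ bounds the amortized time of an operation on an instance with at most $n$ points. We take $\tau$ to be at least $\log n$, and at least the time to evaluate a distance.

**Packing.** For $1\le\sigma\le2$, we say that $X$ is *$(\sigma,\kappa)$-packed* if no ball, of any radius $r$, contains $\kappa+1$ points with pairwise distances above $\sigma r$. We use three examples.

- Every metric space is $(2,1)$-packed, by the triangle inequality.
- Every $d$-dimensional normed space is $(1,3^d)$-packed, by comparing volumes.
- For $\sigma>\sqrt2$, Euclidean space of any dimensionality is $(\sigma,\lfloor\sigma^2/(\sigma^2-2)\rfloor)$-packed. Indeed, $t\ge2$ such points in a ball around the origin satisfy
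$$\binom t2\sigma^2r^2<\sum_{i<j}\|x_i-x_j\|^2\le t\sum_i\|x_i\|^2\le t^2r^2 .$$

**CC Structure.** Holm et al. [17] deterministically maintain a spanning forest of an initially edgeless $N$-vertex graph in $O(\log^2N)$ amortized time per edge update. They maintain a minimum spanning forest in $O(\log^4N)$ amortized time. With the forest stored in Euler tour trees [16], it takes $O(\log N)$ time to flag or unflag a vertex, identify its CC, or count the flagged vertices of a CC. Those vertices can be listed in $O(\log N)$ time each.

## 3. PROBLEM DEFINITION AND STATE OF THE ART

**The Problem.** The set $P$ starts empty and changes by single insertions and deletions. The algorithm implicitly maintains an $\alpha$-clustering $\mathscr C$. A *C-group-by query* [14] specifies $Q\subseteq P$ and asks for the nonempty sets $C\cap Q$ with $C\in\mathscr C$. All queries between two updates must refer to the same $\mathscr C$. The problem is *semi-dynamic* if there are no deletions, and *fully dynamic* otherwise.

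**Dynamic DBSCAN.** IncDBSCAN [10] works in any metric space with a range index. After a deletion it searches the affected cluster, which can take linearly many range queries.

Besides their grid algorithms, Gan and Tao [14] proved polynomial lower bounds for stricter forms of DBSCAN, assuming the hardness of unit-spherical emptiness checking. Cheng et al. [7] have recently given a near-linear algorithm for that problem in 3D.

Shin et al. [19] obtain polylogarithmic update time for a variant of DBSCAN defined through hash buckets. Its accuracy guarantee is statistical and concerns density level sets.

**Reductions to Proximity Search.** On static data, approximate connectivity and minimum spanning trees reduce to dynamic approximate near neighbor search [15]. Eppstein [9] reduced the dynamic bichromatic closest pair problem to nearest neighbor search. His further step to dynamic spanning trees uses the geometry of fixed dimensionality.

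Chan et al. [6] derive exact dynamic connectivity for intersection graphs from range searching, with polynomial update time. Łącki et al. [18] maintain approximate spanning and Steiner trees in graph metrics. They use either oracles that can merge and split whole sets of points, or low-degree emulators of the entire metric. We know of no earlier reduction, valid in all metrics, from fully dynamic approximate connectivity to plain near neighbor search with polylogarithmic overhead and a constant loss in ratio.

**Ideas That We Borrow.** Our blocks follow the logarithmic method [4]. Moving troublesome elements to a newer block appears in [5, 9]. Relabeling the smaller side of a split goes back to [12], and our waiting lists adapt the witness pairs of [14, Lemma 3]. Hierarchical decompositions of time are standard in offline algorithms [8]. We use one only in the analysis.

## 4. THE OVERALL FRAMEWORK

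### 4.1 Core Set, Graph, and Query Algorithm

As in [14], we separate core status from connectivity. We maintain a set $D\subseteq P$ of *declared core points* and an explicit graph $G$ on $D$, subject to two requirements.

- **Core requirement.** Every $p\in D$ has $|B(p,\alpha\epsilon)|\ge k$. Every $p\in P\setminus D$ has a *list* of fewer than $k$ points, which contains $B(p,\epsilon)$ and is contained in $B(p,\alpha\epsilon)$.
- **CC requirement.** Every edge of $G$ has length at most $\alpha\epsilon$, and any two near points of $D$ are in the same CC of $G$.

Each CC of $G$ defines one output cluster. It consists of the CC and the points of $P\setminus D$ whose lists meet the CC. The next two lemmas are proved in the appendix.

**LEMMA 1.** *Under the two requirements, the output clusters form an $\alpha$-clustering. With a CC structure on $G$, a C-group-by query takes $O(k|Q|\log n)$ time.*

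### 4.2 Probing by Label

We will give labels to points and ask which labels occur around a given point. The operation $Probe(q,K)$ returns at most $K$ labeled points, with distinct labels and each within $c\epsilon$ of $q$. If it returns fewer than $K$, their labels must include the label of every labeled point near $q$.

**LEMMA 2.** *With $b$-bit labels, a point can be added, removed or relabeled in $O(b\tau)$ amortized time. A probe returning $t$ points takes $O((t+1)b\tau)$ amortized time. An emptiness structure is also available on the points of each single label.*

## 5. SEMI-DYNAMIC ALGORITHMS

Without deletions, standard arguments lose nothing in the ratio. We label each point of $D$ by its CC. A new point of $D$ probes for all the labels around it and merges the corresponding CCs. The appendix gives the details.

**THEOREM 1.** *In any metric space with a $c$-approximate emptiness structure, a $c$-clustering can be maintained under insertions in $O(\tau(k+\log^2n))$ amortized time, with query time $O(k|Q|\log n)$.*

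## 6. DYNAMIC HARDNESS BELOW RATIO 2c

**The Black-Box Model.** An algorithm sees points as names, and learns about the metric through two kinds of *calls*.

- A *distance call* returns $dist(y,z)$.
- A *neighbor call* takes a point $q$ and a nonempty set $S$. It returns a point of $S$ whose distance from $q$ is at most $c$ times the minimum.

Calls may involve any points inserted so far, including deleted ones. The set $S$ is supplied for free, and all other computation is free too. Two calls simulate an emptiness query at any radius, so the model covers our reductions.

A randomized algorithm must answer each query legally with probability at least $2/3$. This is required for every fixed metric, legal way of answering calls, and operation sequence.

**THEOREM 2.** *Fix constants $c\ge1$ and $1\le\alpha<2c$, and let $MinPts=1$. For every black-box algorithm that maintains an $\alpha$-clustering in all finite metric spaces, some instance with at most $n$ points at a time and $\Theta(n)$ operations requires $\Omega(n^{3/2})$ calls in expectation. If $\alpha<c+1$, the bound is $\Omega(n^2)$.*

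PROOF. Let $\epsilon=1$ and $L=\lceil2c\rceil$, and let $m=\lfloor(n-2)/(L+1)\rfloor$ be large. For the first bound set $\Lambda=2c$ and $\theta=1/\sqrt m$. For the second set $\Lambda=c+1$ and $\theta=1/3$. In both cases $\alpha<\Lambda$ and $2\le\Lambda\le2c$.

*The null instance.* Take $m$ *chains* $x_{i,0},\dots,x_{i,L}$ with edges of length 1, and $2m$ *hubs* $a_1,b_1,\dots,a_m,b_m$. Independently for each pair $(t,i)$, choose a *status*:

- with probability $\theta$, join $a_t$ to $x_{i,0}$;
- with probability $\theta$, join $b_t$ to $x_{i,L}$;
- otherwise, do neither.

These *hub edges* have length $c$. The distance between two points is the smaller of $\Lambda$ and their shortest-path distance.

A neighbor call $(q,S)$ returns $q$ if $q\in S$. Otherwise it returns the first graph neighbor of $q$ in $S$, under a fixed order. If there is none, it returns the first point of $S$. This is legal because adjacent points have distance in $[1,c]$, and other distinct points have distance in $[2,2c]$.

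The sequence first inserts all the chain points. Then round $t=1,\dots,m$ inserts $a_t$ and $b_t$, queries $\{a_t,b_t\}$, and deletes both.

A path shorter than $\Lambda$ has at most one hub edge. It therefore joins two points of one chain, or a hub and a point of a chain attached to that hub. No chain is attached to both $a_t$ and $b_t$. Hence the query of round $t$ must not put them together.

*The planted instances.* Instance $(t,i)$ adds two *new edges* of length 1, namely $a_tx_{i,0}$ and $b_tx_{i,L}$. Now the query of round $t$ must put the two hubs together.

Neighbor calls are answered as before, with one exception. If $q\notin S$, and $S$ contains a new neighbor of $q$ but no old one, the new neighbor is returned. The answers are legal for the same reason as above.

Fix $t$, and run the algorithm on the null instance up to its answer in round $t$. A call *exposes* $i$ if its answer differs in instance $(t,i)$. If $i$ is never exposed, the run on $(t,i)$ with the same random bits is identical. The hubs are put together with probability at most $1/3$ in the null instance, and at least $2/3$ in each planted one. So the expected number of exposed indices is at least $m/3$.

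*Which distances change.* A distance changes only through a simple path shorter than $\Lambda$ that uses a new edge. Such a path cannot use both new edges, since it would then traverse a whole chain. It also has at most one old hub edge. Up to exchanging $a_t$ and $b_t$, its endpoints are therefore one of the following:

1. $a_t$ and a point of chain $i$;
2. $a_t$ and a hub attached to chain $i$;
3. a point of chain $i$ and a point of a chain attached to $a_t$.

Paths of the last two kinds have length at least $c+1$.

*Counting exposed indices.* Let $M$ be the expected total number of calls on the null instance, and $M_t$ the expected number in round $t$. We uncover the statuses $(t,\cdot)$ only when needed. None is needed before round $t$. In round $t$, we proceed as follows.

- A distance call of the first kind, or a neighbor call from a point of chain $i$, uncovers the status $(t,i)$.
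- A neighbor call from $a_t\notin S$ scans the points $x_{i,0}\in S$ in order. It uncovers their statuses until it meets a neighbor of $a_t$. The case of $b_t$ is symmetric.

No other answer depends on these statuses. Each newly uncovered status stops a scan with probability $\theta$, independently of the past. So at most $M_t/\theta$ statuses are uncovered in expectation.

A neighbor call from a hub exposes an index only if its scan runs to the end. Hence every index exposed by a neighbor call, or by a distance call of the first kind, has been uncovered.

If $\Lambda=c+1$, nothing else is exposed. Then $3M_t\ge m/3$ for every $t$, and $M=\Omega(m^2)$.

For the first bound we must count the other two kinds. By the Chernoff bound, all hubs have degree at most $2\sqrt m$ with probability $1-o(1)$. So calls of the second kind expose at most $2\sqrt m\,M_t+o(m)$ indices in expectation.

A distance call on two chains can expose the index of one only if the other is attached to $a_t$ or $b_t$. In round $t$, such a call exposes at most two indices. Calls before round $t$ are independent of the statuses $(t,\cdot)$, so each exposes at most $4\theta$ indices in expectation. Altogether,
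$$m/3\le(3\sqrt m+2)M_t+4M/\sqrt m+o(m).$$
Choosing $t$ with $M_t\le M/m$ gives $M=\Omega(m^{3/2})$. In both cases, some fixed null instance costs at least the average $M$. $\square$

## 7. FULLY DYNAMIC ALGORITHMS

Assume that $X$ is $(\sigma,\kappa)$-packed, and call two points *close* if their distance is at most $\sigma c\epsilon$. On a first reading, one may take $\sigma=2$ and $\kappa=1$. The heart of the paper is the next lemma, to which Sections 7.1–7.3 are devoted.

**LEMMA 3.** *Let a set $D$ of at most $n$ points undergo insertions and deletions. A graph $G$ on $D$ satisfying the CC requirement with $\alpha=\sigma c$ can be maintained deterministically, together with its CC structure, in $O(\kappa\tau\log^7n)$ amortized time. The graph undergoes $O(\kappa\log^6n)$ amortized edge changes per update.*

We can no longer label points by their CCs, because two large CCs may merge and split at every update. Instead, we label them by *groups*: connected sets that split immediately but merge only on a schedule. A point that sees few groups around it can afford to watch all of them. When a point sees many groups, we take one representative from each, join the close pairs among them, and move these representatives to the front of the schedule. The main task is to show that this second event is rare.

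### 7.1 Blocks, Groups, and Stars

We work in *epochs*. An epoch that starts with $n_0$ points discards all structures, reinserts those points, and then serves $n_0+2$ updates. Note that $n_0$ is at most twice the number of updates served in the previous epoch. It therefore suffices to handle at most $N=2n_0+2$ updates on an initially empty set. A point that is deleted and inserted again counts as a new point.

Let $\lambda$ be the least positive integer with $2^\lambda>2N\lambda^2$, so that $\lambda=O(\log N)$. Set
$$K=2\kappa\lambda^2 .$$

**Blocks and Groups.** We keep a graph $H$ on $D$ whose edges join close points. An edge leaves $H$ only when one of its endpoints is deleted.

The set $D$ is partitioned into *blocks* $D_0,D_1,\dots$, and a point of $D_\ell$ has *level* $\ell$. Block $D_\ell$ has a *snapshot* $H_\ell$. This is the graph $H$ at the moment the block was last built, minus the points deleted since.

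Two points of $D_\ell$ are in the same *group* if they are connected in $H_\ell$. The connecting path may pass through points of other blocks. Each group has its own label, stored as in Lemma 2, and labels are never reused.

**Placing a Point.** A counter $z$ starts at 0. The operation $Place(p)$ does the following.

1. Remove $p$ from its block, if it has one.
2. Increase $z$ by 1, and let $\ell$ be the number of trailing zeros in its binary form.
3. *Build* $D_\ell$ from $p$ and all the points of $D_0,\dots,D_{\ell-1}$, leaving those blocks empty.
4. Set $H_\ell=H$, and give a fresh label to each group of $D_\ell$.

A block is nonempty only if the corresponding bit of $z$ is 1. Hence $D_\ell$ is empty before Step 3.

**Stars.** A *star* is a set of $K$ points, called its *leaves*, that belong to distinct groups and lie within $c\epsilon$ of a common point. To *process* a star, we first add to $H$ an edge between every two close leaves. We then call $Place$ on each leaf.

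**Updates.** To insert $p$, we add it to $H$ as an isolated vertex and call $Place(p)$.

To delete $p$, we remove it from its block and from the label structure. We then remove its edges, one at a time, from $H$ and from every snapshot. Whenever a group splits in two, the smaller part receives a fresh label, with ties broken arbitrarily.

Both operations end with the repair procedure below.

### 7.2 Bridges between Groups

For each ordered pair $(g,g')$ of distinct labels, we keep a *waiting list* $W(g,g')$ of points labeled $g$. Only nonempty lists are stored.

A waiting list has at most one *bridge*. This is an edge of length at most $c\epsilon$ from a point of the list, its *tail*, to a point labeled $g'$, its *head*. The graph $G$ consists of $H$ and all the bridges.

Whenever a point is deleted or receives a label, it leaves all its waiting lists, and all the bridges incident to it are destroyed. A point that receives a label also becomes *dirty*.

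**Repair.** We apply the following rules, in any order, until neither applies.

- **Rule 1.** Take a dirty point $p$, with label $g$, and call $Probe(p,K)$.
  - If $K$ points are returned, process them as a star. The point $p$ stays dirty.
  - Otherwise, add $p$ to $W(g,g')$ for every returned label $g'\ne g$. The point $p$ becomes *clean*.
- **Rule 2.** Take a nonempty list $W(g,g')$ without a bridge, and a point $p$ in it. Issue an emptiness query with $p$ on the points labeled $g'$.
  - If the answer is "none", remove $p$ from the list.
  - If a point $w$ is returned, create the bridge $(p,w)$. If $w$ is now the head of $K$ bridges, process their tails as a star.

The tails in the last case do form a star. They lie within $c\epsilon$ of $w$, and their labels differ because each list has at most one bridge. Processing the star destroys all $K$ bridges.

Consequently, no point is ever the head of more than $K$ bridges. A point belongs to fewer than $K$ waiting lists, so it is incident to at most $2K$ bridges in all.

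**LEMMA 4.** *When the repair stops, $G$ satisfies the CC requirement with $\alpha=\sigma c$.*

PROOF. Every edge has length at most $\sigma c\epsilon$. Points of one group are connected in a snapshot, and hence in $G$.

Now let $p$ and $q$ be near points with different labels $g$ and $g'$. Both are clean; say that $p$ became clean more recently. Neither label has changed since the last probe of $p$. That probe therefore reported $g'$, and put $p$ into $W(g,g')$. Rule 2 cannot have removed $p$, because $q$ has carried the label $g'$ throughout. So the list is nonempty. Since Rule 2 no longer applies, the list has a bridge, which connects the two groups. $\square$

### 7.3 Stars Are Rare

Processing a star makes points dirty, which may produce further stars. Deletions may also undo the connections that earlier stars created. We control both effects by classifying the leaves according to when they will be deleted. The algorithm does not know these times.

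**LEMMA 5.** *The stars of an epoch have at most $N\lambda^2$ leaves in total, counted with multiplicity. This holds for every update sequence and all legal answers of the emptiness structures.*

PROOF. Suppose not. Take the first star that brings the total above $N\lambda^2$, and stop the execution just after it has added its edges. So far $z\le N+N\lambda^2<2^\lambda$, so every level is below $\lambda$.

*Cohorts.* Number the updates $0,\dots,N-1$. If a point $u$ has been deleted in the stopped execution, let $t(u)$ be the number of the update that deleted it. Give the other points distinct values $t(u)\in\{N,\dots,2N-1\}$.

Suppose that $u$ is a leaf of a star processed during update $s$. Then $s<t(u)<2^\lambda$. The *type* of this leaf is the position $j\in\{0,\dots,\lambda-1\}$ of the most significant bit in which $s$ and $t(u)$ differ. For some integer $a$ we then have
$$\lfloor s/2^j\rfloor=2a,\qquad \lfloor t(u)/2^j\rfloor=2a+1 .$$
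For given $(j,a)$, the updates $s$ satisfying the first equation form a *window*, and the points $u$ satisfying the second form its *cohort*. We use three properties.

- A cohort has at most $2^j$ points.
- None of them is deleted before the window ends.
- The cohort of a leaf of type $j$ is determined by $j$ and $s$, and also by $j$ and $u$.

For each cohort, define a graph $F$ on its points, initially without edges. When a star is processed during the window, we add to $F$ an edge between every two close leaves that belong to the cohort. The graph $F$ only grows. Until the window ends, it is a subgraph of $H$.

*Leaves come from different components.* Fix a star, a level $\ell$ and a type $j$. Let $T$ be the set of its leaves of type $j$ that have level $\ell$ just before the star is processed. They belong to one cohort, with graph $F$. Let $F^-$ be the state of $F$ when the current block $D_\ell$ was built.

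The points of $T$ lie in distinct CCs of $F^-$. Otherwise, a path of $F^-$ would join two of them. That path was in $H$ when $D_\ell$ was built, and none of its points has been deleted. It would therefore still be in $H_\ell$, and the two leaves would be in the same group. This contradicts the definition of a star.

*Charging.* Sort $T$ by the sizes of these CCs, largest first. *Charge* a point of $T$ if it is close to an earlier point of $T$.

The uncharged points of $T$ are pairwise not close, and lie in a ball of radius $c\epsilon$. So there are at most $\kappa$ of them. Over all levels and types, a star has at most $\kappa\lambda^2=K/2$ uncharged leaves.

If $u$ is charged, the star joins the CC of $u$ in $F^-$ to a different CC of at least the same size. After the star, the CC of $u$ in $F$ is thus at least twice as large as it was in $F^-$.

The star also places $u$, after adding its edges. Hence, at any later star having $u$ as a leaf, the block of $u$ was built after those edges were added. Successive charges to $u$ with type $j$ therefore double its CC during disjoint periods of time, always in the same graph $F$. Since $F$ has at most $2^j$ vertices, there are at most $j$ such charges.

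There are at most $N$ points, so the number of charges is at most $N\sum_{j<\lambda}j\le N\lambda^2/2$. At least half of all leaves are charged. The total number of leaves is therefore at most $N\lambda^2$, a contradiction. $\square$

The bound does not depend on how many probes are made. It limits the number of placements, which in turn limits the relabelings and the repair steps. The appendix carries out this count and completes the proof of Lemma 3.

### 7.4 The Core-Status Structure

In a general metric, one update can change the exact core status of linearly many points. The sandwich guarantee lets us avoid following these changes, because points that depend on a common neighbor can vouch for one another.

We describe the structure in a form that also serves Section 8. Each point is designated *marked* or *unmarked* on insertion, and $h\ge1$ is a threshold. Let $m=2\kappa k$. Every point of $P$ is either *solo* or a member of one *team*.

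A solo point $p$ owns a list of at most $h$ distinct marked points of $P$, each within $c\epsilon$ of $p$. The list is *full* if it has $h$ entries, and *short* otherwise. A short list must contain every marked point near $p$. The set $D$ consists of the team members and the owners of full lists.

We keep one emptiness structure on the marked points, and another on the owners of short lists. To *compute* a list, we query the first structure repeatedly, temporarily removing each answer. We stop after $h$ answers or at "none".

- **Inserting $v$.** If $v$ is marked, we add it to the first structure. We then query the second with $v$ in the same manner until it answers "none", and append $v$ to the list of every point returned. Whether marked or not, $v$ then becomes solo and computes its list.
- **Deleting $v$.** We remove $v$ from the structures, and remove it from its team or discard its list. We recompute every other list that contained $v$.

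After either update, we apply two rules for as long as possible.

- **Form.** If a point occurs in at least $m$ lists, then $m$ of their owners form a new team and discard their lists.
- **Expel.** If a member of a team is close to fewer than $k$ current members, itself included, it becomes solo and computes a list.

The appendix proves the following.

**LEMMA 6.** *After each update:*

*(a) every $p\in P\setminus D$ has a list of fewer than $h$ marked points within $c\epsilon$ of $p$, which includes all the marked points near $p$;*

*(b) every $p\in D$ has $h$ marked points within $c\epsilon$, or $k$ points of $P$ within $\sigma c\epsilon$.*

*Over $U$ updates, of which $U'$ delete marked points, $D$ changes $O(U+\kappa kU')$ times. The total time is $O(h\tau(U+\kappa kU')+\kappa k\tau U)$. The last term can be dropped if $\sigma=2$.*

### 7.5 Performance Guarantees

**THEOREM 3.** *Let $X$ be a $(\sigma,\kappa)$-packed metric space with a $c$-approximate emptiness structure of cost $\tau$, as defined in Section 2. A deterministic algorithm using that structure maintains a $\sigma c$-clustering under insertions and deletions in $O(\kappa^2k^2\tau\log^7n)$ amortized time. It answers a C-group-by query in $O(k|Q|\log n)$ time.*

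*In particular, for constant $MinPts$, every metric space with such a structure admits ratio $2c$ with $O(\tau\log^7n)$ amortized update time.*

PROOF. Apply Lemma 6 with every point marked and $h=k$. This gives the core requirement for $\alpha=\sigma c$ in $O(\kappa k^2\tau)$ amortized time, with $O(\kappa k)$ amortized changes to $D$. After each update, pass the net changes to Lemma 3, deletions first. This gives the CC requirement, and Lemma 1 completes the proof. $\square$

**Fixed Dimensionality.** Take $\sigma=1$ and $\kappa=3^d$. The structure of [2] has $c=1+\rho$ and $\tau=\tilde O(1)$ for fixed $d$ and $\rho>0$. In the plane, the structure of [5] has $c=1$ and $\tau=\tilde O(1)$ in expectation. Theorem 3 thus recovers the fully dynamic bounds of [14] without a grid.

**High Dimensionality.** Locality-sensitive hashing [1, 15] provides the following in Euclidean $\mathbb R^d$, for constants $c>1$ and $\delta>0$. There is a random collection of hash functions, evaluated in $O(dn^{1/c^2+\delta})$ total time. For any set $Y$ of at most $n$ points and any near $p,q\in Y$, two events hold together with constant probability:

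- $p$ collides with $q$ under some function;
- $q$ has $O(n^{1/c^2+\delta})$ collisions with points of $Y$ farther than $c\epsilon$ from it.

Let all our instances share $O(\log n)$ independent collections, and let a query abandon a collection once it exceeds the collision bound. Both events are inherited by every subset of $Y$ containing $p$. Taking $Y$ to be the current dataset, we see that our adaptive choice of subsets does no harm.

Now fix a constant $\alpha>\sqrt2$, and choose $\sigma$ slightly above $\sqrt2$ and $c=\alpha/\sigma$. We obtain ratio $\alpha$ with $O(dk^2n^{2/\alpha^2+\delta})$ amortized update time, for any constant $\delta>0$. This holds with high probability on any polynomially long update sequence fixed in advance.

## 8. EXTENSIONS

**Arbitrary MinPts.** We can estimate densities by marking a random sample in Lemma 6. Sampling cannot distinguish $k-1$ points from $k$, but the exact threshold can be restored by discarding the CCs with fewer than $k$ points.

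**THEOREM 4.** *Consider any metric space with $c$-approximate emptiness structures of cost $\tau$ for radii $\epsilon$ and $2\epsilon$, any $MinPts$, and an update sequence fixed in advance. A randomized algorithm takes $O(\tau\log^8n)$ expected amortized time per update and $O(|Q|\log n)$ time per query. After any given update, it holds a $14c$-clustering with probability at least $1-n^{-3}$.*

**All Radii at Once.** With $MinPts=1$, the clusters at all radii form the single-linkage hierarchy, which is encoded by a minimum spanning tree.

**THEOREM 5.** *Let $X$ be $(\sigma,\kappa)$-packed, with all distances between distinct points in $[1,\Delta]$. Assume a $c$-approximate emptiness structure of cost $\tau$ for every radius. For $0<\delta\le1$, let $\beta=(1+\delta)\sigma c$. A spanning tree of $P$ can be maintained deterministically in $\tilde O(\kappa\tau\delta^{-1}\log(2\Delta))$ amortized time per insertion or deletion, such that:*

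- *every edge on the tree path between $p$ and $q$ has length at most $\beta\cdot dist(p,q)$;*
- *the weight of the tree is at most $\beta$ times the minimum.*

Both theorems are proved in the appendix.

## 9. CONCLUSIONS

For constant $MinPts$, fully dynamic DBSCAN with the sandwich guarantee reduces to dynamic near neighbor search in every metric space, with polylogarithmic amortized overhead. Among black-box reductions for general metrics, deletions raise the attainable ratio from $c$ to exactly $2c$.

Several questions remain. Our update bounds are amortized, and we have not optimized their logarithmic factors. We do not know whether ratio $2c$ is possible with overhead independent of $MinPts$. Finally, Theorem 2 concerns worst-case metrics, so it leaves open the best ratio in particular spaces.

## APPENDIX

### Proof of Lemma 1

A core point at radius $\epsilon$ cannot have a list of fewer than $k$ points containing its ball, so it belongs to $D$. The core points of an exact cluster are linked by near pairs, and hence lie in one CC of $G$. Any other point of that cluster is near one of them. It either lies in $D$, and so in the same CC, or has that core point in its list.

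Conversely, a CC of $G$ consists of core points at radius $\alpha\epsilon$, linked by edges of length at most $\alpha\epsilon$. Every point attached to the CC is within $\alpha\epsilon$ of one of them. The output cluster is thus contained in a cluster at radius $\alpha\epsilon$.

A query looks up at most $k$ CC identifiers per point and sorts the resulting pairs. It does not change the clustering.

### Proof of Lemma 2

Arrange the labels in use in a binary trie. Each node stores an emptiness structure on the points whose labels lie below it. A point is stored $b+1$ times, which gives the update bound.

A probe keeps a collection of disjoint subtrees, initially the whole trie. It removes one subtree and queries its root. If a point $w$ is returned, the probe reports $w$. It then adds the at most $b$ subtrees hanging off the path from that root to the label of $w$. It stops after $K$ reports or when the collection is empty.

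The reported labels are distinct, and $t$ reports involve at most $tb+1$ queries. An unreported label is discarded only by the answer "none", in which case no point with that label is near $q$.

### Proof of Theorem 1

Use the lists of Section 7.4 with every point marked, $h=k$, and no teams. Each list is computed once and receives at most $k$ entries. This gives the core requirement for $\alpha=c$ in $O(k\tau)$ amortized time.

Label the points of $D$ by their CCs. When $p$ enters $D$, call $Probe(p,\infty)$, give $p$ a fresh label, and join $p$ to every returned point. Then relabel all the merged CCs except a largest one. The CC requirement holds with $\alpha=c$.

Each returned point reduces the number of CCs by one, so at most $|D|$ points are returned overall. Each point is relabeled at most $\log_2n$ times. By Lemma 2 with $b=O(\log n)$, the amortized cost is $O(\tau\log^2n)$. Lemma 1 gives the query bound.

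### Proof of Lemma 3

Lemma 4 gives correctness, so it remains to bound the work in one epoch. The bounds below hold for every prefix of the execution, and hence also prove termination.

*Labels.* By Lemma 5, there are at most $N+N\lambda^2\le2N\lambda^2$ placements, and all levels are below $\lambda$. After a placement, and until the next placement of the same point, the level of that point only increases. The point thus passes through at most $\lambda$ blocks.

In each block, it receives a label when the block is built. Afterwards, it receives one only when its group shrinks by at least half. Groups never grow, and $|D_\ell|\le2^\ell$, so it receives at most $\lambda$ labels per block.

In total, points receive labels at most $2N\lambda^4<2^{3\lambda}$ times. Labels of $3\lambda$ bits suffice, and Lemma 2 maintains them in $O(N\lambda^5\tau)$ time.

*Rule 1.* Each application either cleans a point or processes a star. So there are $O(N\lambda^4)$ applications. Their probes cost $O(K\lambda\tau)$ each, or $O(\kappa N\lambda^7\tau)$ in total. They create $O(KN\lambda^4)$ entries in waiting lists.

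*Rule 2.* Each application removes an entry or creates a bridge. A deletion or a new label destroys at most $2K$ bridges, and at most $KN$ bridges exist at any time. Hence $O(KN\lambda^4)$ bridges are ever created. There are therefore $O(KN\lambda^4)$ applications, each costing $O(\tau)$ apart from the processing of stars.

*Stars and snapshots.* The stars evaluate at most $KN\lambda^2$ distances and create at most that many edges. Each snapshot has its own CC structure, in which the points of its block are flagged.

We record the edges of $H$ in order of creation. To set $H_\ell=H$, we insert the surviving edges created since $D_\ell$ was last built. Each edge thus enters and leaves each snapshot at most once, for a total cost of $O(KN\lambda^5)=O(\kappa N\lambda^7)$.

When a block is built, its groups are read from the CC identifiers. When a CC splits, we compare the numbers of flagged points on the two sides and list those on the smaller side. Both tasks cost $O(\lambda)$ per point that receives a label.

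*The graph $G$.* Counting bridges and star edges, $G$ undergoes $O(KN\lambda^4)=O(\kappa N\lambda^6)$ edge changes. We handle parallel edges with counters. Each change costs $O(\lambda^2)$ amortized time in the CC structure of $G$.

The waiting lists, the dirty points and the lists lacking a bridge are kept in balanced search trees, at $O(\lambda)$ time per access. Since $\lambda=O(\tau)$, the whole epoch costs $O(\kappa N\lambda^7\tau)$.

### Proof of Lemma 6

Computing a list establishes the required property of that list. Inserting a marked point $v$ preserves it, because the final answer "none" shows that every owner of a short list near $v$ has been reported. A deletion recomputes every affected list. This gives (a), and also (b) for solo points. For team members, (b) holds once nobody can be expelled. The counts below hold for every prefix of the execution, so the rules terminate.

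*Teams.* The original members of a team lie in a ball of radius $c\epsilon$. If $k=1$, nobody is expelled. Otherwise, each expelled member is close to at most $k-2$ of the members expelled after it. From $x$ expelled members, a greedy pass in order of expulsion therefore selects at least $x/(k-1)$ that are pairwise not close. Hence $x\le\kappa(k-1)<m/2$.

So more than $m/2$ members of each team are never expelled from it. Such a member leaves only by deletion, and hence plays this role for only one team. There are therefore at most $2U/m$ teams, $2U$ memberships and $U$ expulsions.

*Lists.* A list is computed on an insertion, on an expulsion, or when one of its entries is deleted. Between updates, every point occurs in fewer than $m$ lists. So at most $2U+mU'$ lists are computed.

A list receives at most $h$ entries before it is discarded. Each entry costs $O(\tau)$, including the reverse pointers that record where a point occurs. A point enters $D$ only by joining a team or filling a list, which bounds the changes to $D$.

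*Detecting expulsions.* When a team is formed, we evaluate all its pairwise distances and keep, for each member, a count of the close members. This costs $O(m^2\tau)$ per team, or $O(\kappa k\tau U)$ overall. If $\sigma=2$, all members are close to each other, and it suffices to store the size of the team.

### Proof of Theorem 4

Mark each inserted point independently with probability $\pi=\min\{1,(128\ln n)/k\}$, and let $h=\lceil3\pi k/4\rceil$. Run Lemma 6 with radius $2\epsilon$ in place of $\epsilon$. Run Lemma 3 on the resulting set $D$ with radius $\epsilon$. In both, take $(\sigma,\kappa)=(2,1)$. The output clusters are the CCs of $G$ with at least $k$ points.

*Cost.* Since the updates are fixed in advance, $\mathbb E[U']\le\pi U$. Hence $D$ changes $O(U\log n)$ times in expectation. Together with $h=O(\log n)$, this gives the update bound. A query looks up one CC and its size per point.

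*A good event.* Fix a time. We claim that, with probability at least $1-n^{-3}$, every $p\in P$ satisfies both of the following.

- If $|B(p,2\epsilon)|\ge k$, then this ball has at least $h$ marked points.
- If $|B(p,2c\epsilon)|<k/2$, then this ball has fewer than $h$ marked points.

This is immediate when $\pi=1$. Otherwise, the Chernoff bound gives failure probabilities at most $e^{-\pi k/32}$ and $e^{-\pi k/24}$, respectively. Both are at most $n^{-4}$, and at most one premise holds for each $p$. The claim follows from the union bound.

On this event, Lemma 6 shows that $D$ contains every $p$ with $|B(p,2\epsilon)|\ge k$. It also shows that every $p\in D$ has $|B(p,4c\epsilon)|\ge k/2$.

*First inclusion.* Every point $p$ of a cluster at radius $\epsilon$ is near a core point. So $|B(p,2\epsilon)|\ge k$, and $p\in D$. The cluster has at least $k$ points and is linked by near pairs. It therefore lies in an output cluster.

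*Second inclusion.* Let $p$ belong to an output cluster $C$. If $C\subseteq B(p,8c\epsilon)$, then this ball has at least $k$ points.

Otherwise, follow a path of $G$ from $p$ to the first point $q$ outside that ball. Edges have length at most $2c\epsilon$, so $8c\epsilon<dist(p,q)\le10c\epsilon$. The balls $B(p,4c\epsilon)$ and $B(q,4c\epsilon)$ are disjoint, have at least $k/2$ points each, and lie in $B(p,14c\epsilon)$.

In both cases $p$ is a core point at radius $14c\epsilon$. Since $C$ is connected in $G$, it lies in one cluster at that radius.

### Proof of Theorem 5

Run Lemma 3 with $D=P$ for every radius $(1+\delta)^i$, where $0\le i\le\lceil\log_{1+\delta}\Delta\rceil$. Maintain a minimum spanning forest $T$ of the union of the resulting graphs, with distances as weights. Lemma 3 and [17] give the time bound.

For distinct $p,q\in P$, one of the radii lies between $dist(p,q)$ and $(1+\delta)\,dist(p,q)$. The graph for that radius joins $p$ and $q$ by edges of length at most $\beta\cdot dist(p,q)$. A minimum spanning forest minimizes the longest edge on the path between any two vertices. So $T$ is a spanning tree with the first property.

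Let $f(x)$ and $f^*(x)$ count the edges longer than $x$ in $T$ and in a minimum spanning tree of $P$, respectively. By the first property, the edges of $T$ of length at most $\beta x$ connect every pair at distance at most $x$. Hence $f(\beta x)\le f^*(x)$. The weight of $T$ is therefore
$$\int_0^\infty f(x)\,dx\le\beta\int_0^\infty f^*(x)\,dx,$$
which is $\beta$ times the minimum weight.
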